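# On Minimum-Cost Assignments in Dense Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** assignment problem; imperfect matching; unbalanced bipartite graph; linear time; random sampling

## Abstract

Let $G$ be a bipartite graph, balanced or not, with $m$ edges, $n$ vertices in its larger part, and integer edge costs of magnitude at most $C$. Ramshaw and Tarjan compute a min-cost matching of size $s$ in time $O(m\sqrt s\log(sC))$. Recent flow algorithms have lowered this to $m$ times a power of a logarithm.

We give a Las Vegas algorithm for the word RAM with expected time $O\big((m+s^2)\log(nC)/\log n\big)$. When $C$ is polynomial in $n$, this is $O(m+s^2)$, which is linear in the size of the input whenever $m\ge s^2$. In particular, an $n\times n$ assignment problem with polynomially bounded integer costs can be solved in $O(n^2)$ expected time, which is optimal. The bound gives nothing new when $m$ is smaller than $s^2$ by a large power of a logarithm.

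# Chapter 1. Introduction

Let $G=(X,Y;E)$ be a bipartite graph without isolated vertices, and write $n:=\max(|X|,|Y|)\ge2$ and $m:=|E|$. Each edge $(x,y)$ has an integer cost $c(x,y)$ of magnitude at most $C$, where $C\ge2$. The cost of a matching is the total cost of its edges, and $\nu(G)$ is the largest size of a matching.

## 1.1 The problem and the result

We study the problem **ImpA** of Ramshaw and Tarjan [21]: given a target $t\ge1$, find a matching of size $s:=\min(t,\nu(G))$ that is cheapest among the matchings of that size. Our machine is a word RAM with random bits and words of $\Omega(\log(nC))$ bits.

**Theorem 1-1.** *A Las Vegas algorithm solves **ImpA** in space $O(m+s^2)$ and expected time*
$$O\!\left((m+s^2)\,\frac{\log(nC)}{\log n}\right).$$
*For $C\le n^{O(1)}$, the expected time is $O(m+s^2)$.*

## 1.2 Known algorithms

The Hungarian Method solves **ImpA** in time $O(ms+s^2\log n)$ [13, 21]. Gabow and Tarjan [14] solve the balanced case in time $O(m\sqrt n\log(nC))$, and Ramshaw and Tarjan extend that algorithm to get $O(m\sqrt s\log(sC))$.

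Later progress came from min-cost flow. For polynomially bounded costs, van den Brand et al. [4, 5] reached $(m+n^{3/2})\log^{O(1)}n$. Chen et al. [9] reached $m^{1+o(1)}$, a bound that can also be met deterministically [6]. A combinatorial algorithm takes time $n^{2+o(1)}$ [15]. Most recently, Wice [24] obtained expected time $m\log^{O(1)}n$.

Since all but $O(s^2)$ edges can be discarded at the outset [8, 16], the best previous bound for polynomial costs is $O(m)+\min(m,s^2)\log^{O(1)}n$. On an $n\times n$ matrix, this is $n^2\log^{O(1)}n$. Theorem 1-1 removes all of those logarithms.

## 1.3 Tackling the dense case directly

Our algorithm, *DenseAssign*, follows a central path in the space of prices, in polylogarithmically many steps. Each step solves a min-cost flow problem on the few matrix entries that are in danger of becoming tight. Three ideas let us find those entries cheaply.

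First, we design a barrier for which a step of relative size $\theta$ endangers new entries at only about a $\theta^2$ fraction of the rows and columns. Second, we compress the matrix so that a row can be searched almost $\log n$ times faster than it can be read. Third, when all rows must be searched, we skip most of the compressed matrix.

Several ingredients are borrowed. Short-step path following is due to Renegar [22]. Weighted barriers and lazy updates appear in [4, 18]. Our sampling arguments are in the style of Clarkson [10], and our ball-growing argument is in the style of [19, 23]. The compression combines Fredman's trick of comparing differences [12], table lookup as in [7, 11], and word-packed hashing as in [1, 2]. Chapter 7 is a weighted analog of the rectangle covers of Larsen and Williams [17]. Random perturbation of costs goes back to [20].

# Chapter 2. From matchings to matrices

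## 2.1 Reducing to square matrices

The following exchange argument is essentially that of [16].

**Prop 2-1.** *In a complete cost matrix with row set $X_0$, let $M$ be a min-cost matching that covers $X_0$. For every $X'\subseteq X_0$, some min-cost matching of $X'$ uses only columns that $M$ uses.*

*Proof.* Take a min-cost matching $M'$ of $X'$ that shares as many edges with $M$ as possible. Suppose it uses a column that $M$ does not. The alternating path from that column ends at a column, because $M$ covers every row. Exchanging edges along the path preserves the rows covered by each matching and the sum of their costs. So both remain optimal, and the new $M'$ shares more edges with the old $M$, a contradiction. □

**Prop 2-2.** *Theorem 1-1 follows if square matrices of order $N$ can be solved in space $O(N^2)$ and expected time $O(N^2\log(NC)/\log N)$.*

*Proof.* Radix-sort the edges by cost, in base $n$. Build a matching greedily in that order, stopping if it reaches size $2t$. Its vertex set $Z$ has $|Z|\le4s$.

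Some optimal matching has all of its edges touching $Z$. This is clear if the greedy matching is maximal. Otherwise, an edge that avoids $Z$ is no cheaper than any greedy edge, and the other $t-1$ edges of a solution block at most $2t-2$ greedy edges. So we can swap it for a greedy edge.

Next we select $O(s)$ vertices of $Y\setminus Z$ that suffice for optimally matching any subset of $X_0:=X\cap Z$ into $Y\setminus Z$. Each row of $X_0$ in turn claims its two cheapest unclaimed neighbors there, or as many as remain. Solve the matrix formed by $X_0$, the claimed columns and $|X_0|$ dummy columns. Non-edges get a prohibitive cost, and zero rows make the matrix square. Keep the claimed columns that the solution uses. Call a row *unsettled* if it claimed two columns and both were kept. At most half of the rows are unsettled. Recurse on them and on the unclaimed columns.

To see that this works, take a min-cost matching of some $X'\subseteq X_0$ with as few unclaimed columns as possible. By Prop 2-1, we may assume that its claimed columns were all kept. A settled row matched to an unclaimed column could then switch, at no loss, to a free column that it claimed. So only unsettled rows use unclaimed columns, and induction applies.

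Do the same on the other side, leaving a graph with $O(s)$ vertices and parts $X_1,Y_1$. Give its non-edges a prohibitive cost and put $t':=\min(t,|X_1|,|Y_1|)$. Add $|Y_1|-t'$ dummy rows and $|X_1|-t'$ dummy columns. Joining a dummy to a real vertex is free, while joining two dummies costs still more than a non-edge. An optimal assignment then contains a solution of **ImpA**.

All costs are $O(s^2C)$, and the orders of the matrices decrease geometrically from $O(s)$. Each column is claimed at most once, so building the matrices takes time $O(m+s^2)$. Solving them takes time $O(s^2(1+\log C/\log(s+1)))$. This is within the claimed bound, as we see by separating the cases $s\ge n^{1/4}$ and $s<n^{1/4}\le m^{1/4}$. □

## 2.2 Prices and scaling

From now on we have an $N\times N$ matrix, padded so that $N$ is a large power of two. Its rows and columns are the *vertices*. Given prices $p$, the *net cost* of an entry is $c_p(x,y):=c(x,y)-p(x)+p(y)$. Prices are *feasible* when no net cost is negative. A perfect matching whose net cost is less than 1 under feasible prices is optimal.

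It suffices to solve the following *core problem* in $O(N^2)$ expected time. Given integer entries in $[0,2N^2]$, find feasible prices that are multiples of $N^{-10}$, and a perfect matching of net cost at most $1/2$.

Indeed, suppose we have feasible prices $p$ and a perfect matching of net cost at most $\Lambda$, a power of two. Initially $\Lambda=O(NC)$. Solve the core problem for the entries $\min(\lfloor N^2c_p/\Lambda\rfloor,2N^2)$, and add $\Lambda/N^2$ times its prices to $p$. The prices stay feasible. The new matching uses no capped entry, so its net cost is at most $2\Lambda/N$. After $O(\log(NC)/\log N)$ repetitions, we have $\Lambda<1$.

## 2.3 Perturbing the costs

Put $L:=\log_2N$, $S:=N^4$ and $\Gamma:=N^{14}$. Replace each entry $c$ of the core problem by $S(N^6c-\xi)$, with independent $\xi$ uniform in $\{0,\dots,N^4-1\}$. Henceforth $c$ denotes these costs. It suffices to find feasible integer prices and a perfect matching of net cost at most $S$. Dividing the prices by $SN^6$ then solves the core problem.

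Let $Q$ be the set of feasible real prices in $[-\Gamma,\Gamma]^{2N}$. It contains optimal dual prices. For $p\in Q$, the *length* of an entry is
$$\ell_p(e):=c_p(e)+S\ \ge S.$$
We write "w.h.p." for probability at least $1-N^{-3}$, and "polylog" for $L^{O(1)}$.

**Prop 2-3.** *W.h.p., every $p\in Q$ has only $O(N)$ entries of length less than $LS$.*

*Proof.* Round $p$ to multiples of $S$, which leaves $N^{O(N)}$ possibilities. For each of them, the entries have net cost within $(L+2)S$ of zero independently, with probability $O(L/N^4)$. So $j$ entries do so with probability at most $N^{-j}$. Take $j$ to be a large multiple of $N$. □

We assume from now on that this event holds.

## 2.4 The flow solver and the parameters

We use the following result of Wice [24, Theorem 2.1]. A min-cost flow problem with $V$ nodes, $E$ arcs and integer data of magnitude $N^{O(1)}$, where $V,E\le N^{O(1)}$, can be solved, together with optimal integer prices, in expected time $O((V+E)L^b)$. Here $b\ge1$ is an absolute constant. (The published bound $(E+V^{3/2})$ times polylog of [5], with prices from [3], would serve equally well.)

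Our parameters are chosen in the following order.

- $\zeta:=\lceil L^{1/1000}\rceil$, $\ g:=\lfloor L/\zeta^2\rfloor$ and $K:=\lceil L^{1/20}\rceil$.
- $\theta_j:=\zeta^{-10(5/4)^j}$. The constant $J$ is large enough that $\theta:=\theta_{J-1}\le L^{-2b-20}$, and $h:=\lceil\theta^{-3/2}\rceil$.
- $k$ is a constant with $\zeta^k\ge2h$, and $A:=10k+6$ and $I:=J+4$.
- $H_i:=3A^i$, $\ \kappa_i:=A^{i-I}/10$ and $H^*:=H_{I+1}$.
- $\alpha:=512(H^*)^2$, $\ \beta_j:=3(2\alpha^k)^j$ and $\varepsilon:=1/(4\beta_J)$.

The quantities in the last three lines are constants, while $h$ and $1/\theta$ are polylog.

# Chapter 3. Pools and margins

We use one observation repeatedly, under the name *exchangeability*. If $j+1$ independent, identically distributed samples are sorted into at most $a$ cells, a given sample is the strict minimum of its cell with probability at most $a/(j+1)$.

## 3.1 Pools

Fix $p\in Q$. A *pool* $P$ consists of $h$ *landmarks* and $h^4$ *connectors* on each side of the matrix, all drawn independently and uniformly. Repeated draws count as different members.

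View the matrix as a complete bipartite graph. The *width* of a walk is the greatest length of an entry on it, or 0 for the empty walk. For landmarks $a,a'$, let $\delta_H(a,a')$ be the least width of a walk from $a$ to $a'$ that has at most $H$ entries and stays in $P$.

A *start* is either a vertex or a landmark of $P$. The *home* $w(x)$ of a vertex $x$ is the landmark on the other side that is joined to $x$ by the shortest entry, and $r(x)$ is the length of that entry. A landmark is its own home, with $r=0$. The *span* of two starts is
$$\sigma_P^H(u,v):=\max\{LS,\ r(u),\ \delta_H(w(u),w(v)),\ r(v)\}.$$
A vertex $x$ is a *bridge* if $\delta_2(a,a')>\max(\ell(x,a),\ell(x,a'))$ for two landmarks $a,a'$ on the other side.

**Prop 3-1.** *For a random pool, a random entry $(x,y)$ has $\sigma_P^3(x,y)>\ell(x,y)$ with probability at most $4/h$. A random vertex is a bridge with probability at most $1/h^2$.*

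*Proof.* By exchangeability with the landmarks, each of $r(x)>\ell(x,y)$ and $r(y)>\ell(x,y)$ has probability at most $1/(h+1)$.

Pair up the connectors into $h^4$ random entries. Give each entry $(x',y')$ the cell $(w(x'),w(y'))$ and the value $\max(r(x'),\ell(x',y'),r(y'))$. Except with probability $h^2/(h^4+1)$, some connector entry lies in the cell of $(x,y)$ and has no greater value. It supplies a three-entry walk between the two homes. Prop 2-3 accounts for the term $LS$.

For the second claim, apply exchangeability with the connectors to each of the $h^2$ pairs $a,a'$. □

## 3.2 Margins

For vertices $x,y$ and $0\le i\le I$, the *margin* $\mu_i(x,y)$ is the least $\sigma$ such that
$$\Pr_P\big[\sigma_P^{H_i}(x,y)>\sigma\big]\le\kappa_i .$$
Margins depend on $p$, but on no random choice. They do not increase with $i$. An entry $e$ is *thin* when $\ell(e)<\mu_0(e)$.

**Prop 3-2.**

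*(a) We have $\mu_{i+1}(x_0,x_3)\le\max\{\mu_i(x_0,x_1),\mu_i(x_1,x_2),\mu_i(x_2,x_3)\}$.*

*(b) Only $O(N^2/h)$ entries are thin.*

*(c) From $O(L)$ fresh pools we get estimates $\tilde\mu_i$, each computable in polylog time. W.h.p., they satisfy $\mu_{i+1}\le\tilde\mu_i\le\mu_i$ for all pairs and all $i<I$.*

*Proof.* For (a), concatenate the walks between homes and take a union bound. Part (b) is Prop 3-1 with Markov's inequality. For (c), take the least value that is exceeded by at most a $2\kappa_i$ fraction of the sampled spans $\sigma_P^{H_i}$, and apply Chernoff bounds. □

# Chapter 4. The barrier

## 4.1 Terms

A random *term* is drawn in four steps.

1. Draw a pool.
2. Draw a start $u$. With equal probability, it is a random vertex or a random landmark.
3. Draw a *type* $(j,H)$ uniformly, with $1\le j\le\lceil\log_2 8h\rceil$ and $1\le H\le H^*$. There are $T=O(\log L)$ types.
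4. Make each landmark a *center*, independently, with probability $2^{-j}$.

The *routes* of the term are the walks of at most $H$ entries from $u$ to a center. They must stay in the pool, except that a route from a vertex start begins with an entry from $u$ to a landmark. Choose $q=\Theta(\log L)$ so that there are at most $2^q$ routes. Put
$$W_\pi(p):=\sum_{e\in\pi}\sqrt{\ell_p(e)},\qquad \varphi(p):=-\frac1q\ln\sum_\pi W_\pi(p)^{-q}.$$
If there is no route, or the empty walk is a route, the term is *trivial* and $\varphi:=0$.

For a nontrivial term, $e^\varphi$ lies between $\frac12\min W_\pi$ and $\min W_\pi$. A power sum with negative exponent is concave and increasing. So $e^\varphi$ and $\varphi$ are concave in $p$ and nondecreasing in each length, and $|\varphi|=O(L)$.

At prices $p$, let $\omega$ be the distribution on routes proportional to $W_\pi(p)^{-q}$. Jensen's inequality gives
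$$\varphi(p')-\varphi(p)=-\frac1q\ln\mathbb E_\omega\!\left(\frac{W_\pi(p')}{W_\pi(p)}\right)^{-q}\le\mathbb E_\omega\ln\frac{W_\pi(p')}{W_\pi(p)}.\tag{4-1}$$

Our barrier $\Phi$ is the expectation of $\varphi$ over terms. The algorithm uses the average $\hat\Phi$ of $\lceil NL^4/\theta^4\rceil$ independent terms. Apply Hoeffding's inequality at each of the $N^{O(N)}$ integer points of $Q$. Rounding prices down keeps them in $Q$ and changes $\varphi$ by $O(1/S)$. So, w.h.p.,
$$|\hat\Phi-\Phi|\le\theta^2\quad\text{throughout }Q.\tag{4-2}$$

## 4.2 Calm terms

Fix $p,p'\in Q$, with midpoint $\bar p$ and difference $\Delta:=p'-p$. Their *drift* is $\Phi(\bar p)-\frac12(\Phi(p)+\Phi(p'))$.

Let $d$ be the least width, at $p$, of a route of a term. The term is *calm* if it has no route, or if some route satisfies two conditions:

- its width is at most $\alpha d$ at both $p$ and $p'$;
- the absolute changes in its lengths sum to at most $\varepsilon d/(2\alpha^k)$.

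Trivial terms are calm.

**Prop 4-3.** *A random term fails to be calm with probability $O(\mathrm{drift})$.*

*Proof.* Each term contributes $\gamma:=\varphi(\bar p)-\frac12(\varphi(p)+\varphi(p'))\ge0$ to the drift. By Markov's inequality, it suffices to show that a nontrivial term is calm when $\gamma$ is below a small constant.

Write the lengths of $e$ at $p$ and $p'$ as $\bar\ell_e(1\mp t_e)$, and let $\bar W_\pi:=W_\pi(\bar p)$. Apply (4-1) from $\bar p$ to both $p$ and $p'$. Using $\ln z\le z-1$ and $\frac12(\sqrt{1-t}+\sqrt{1+t})\le1-t^2/8$, we get
$$\gamma\ \ge\ \mathbb E_\omega\sum_{e\in\pi}\frac{\bar\ell_e^{1/2}t_e^2}{8\bar W_\pi}.$$
Routes with $\bar W_\pi>4\min\bar W$ have total probability at most $2^{-q}$. So some route has both $\bar W_\pi\le4\min\bar W$ and $\sum_e\bar\ell_e^{1/2}t_e^2\le32\gamma\bar W_\pi$. Each of its lengths is at most $2\bar W_\pi^2$ at $p$ and at $p'$, and changes by $2\bar\ell_e|t_e|\le12\sqrt\gamma\,\bar W_\pi^2$.

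No length at $p'$ exceeds twice its value at $\bar p$. Hence $\varphi(p')\le\varphi(\bar p)+\ln\sqrt2$, and so $\varphi(\bar p)\le\varphi(p)+2\gamma+\ln\sqrt2$. For $\gamma\le1/10$, this gives
$$\bar W_\pi\le8e^{\varphi(\bar p)}\le16H^*\sqrt d.$$
Both conditions follow once $\gamma$ is small enough. □

## 4.3 Few vertices are disturbed

Given a pool, a start is *restless* if either of the following holds.

- It is a vertex that is a bridge at $p$ or at $p'$.
- For some type, its term fails to be calm with probability above $1/(20\zeta)$ over the choice of centers.

**Prop 4-4.** *Let $u$ and $v$ be starts that are not restless in $P$. Let $1\le H\le H_I$, and let $\sigma$ be $\sigma_P^H(u,v)$ at $p$. Then $|\Delta(u)-\Delta(v)|\le\varepsilon\sigma$, and the span $\sigma_P^{AH}(u,v)$ at $p'$ is at most $\alpha^k\sigma$.*

*Proof.* At prices $p$, let $B_i$ be the set of landmarks $z$ with $\delta_{i(2H+3)}(w(u),z)\le\alpha^i\sigma$. These sets are nested, and $1\le|B_0|\le|B_k|\le\zeta^k$. So $|B_{i+1}|\le\zeta|B_i|$ for some $i<k$.

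Consider the type $(j,H')$ with $2|B_{i+1}|\le2^j<4|B_{i+1}|$ and $H':=i(2H+3)+H+1$. With probability at least $1/(8\zeta)$, the set $B_{i+1}$ contains exactly one center $z$, and $z$ lies in $B_i$. This probability exceeds $2/(20\zeta)$. So we can fix such centers for which the terms of $u$ and $v$ are both calm.

Both starts have a route to $z$ of width at most $\alpha^i\sigma$. Their calm routes therefore have width at most $\alpha^{i+1}\sigma$ at $p$ and at $p'$. A vertex start is not a bridge, so its home is joined to the first landmark on its calm route by at most two entries of no greater width. Thus each calm route ends within
$$H+2+(H'-1)\le(i+1)(2H+3)$$
such entries of $w(u)$; for a landmark start the count is at most $H+H'$. So it ends in $B_{i+1}$, which means that it ends at $z$.

Summing the changes along the two routes bounds $|\Delta(u)-\Delta(v)|$ by $\varepsilon\sigma$. At $p'$, the starts are again not bridges. So the same two routes join their new homes with at most $2H'+2\le AH$ entries. □

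**Corollary 4-5.** *Suppose that the drift is $O(\vartheta^2)$, where $\vartheta\ge\theta$.*

*(a) A random landmark of a random pool is restless with probability at most $\zeta^2\vartheta^2$.*

*(b) In time $N$ polylog we can find, w.h.p., a set $D$ of at most $\zeta^2\vartheta^2N$ vertices with the following property. For all $x,y\notin D$ and all $i<I$,*
$$|\Delta(x)-\Delta(y)|\le\varepsilon\mu_i(x,y)\qquad\text{and}\qquad\mu'_{i+1}(x,y)\le\alpha^k\mu_i(x,y),$$
*where $\mu$ and $\mu'$ are the margins at $p$ and $p'$.*

*Proof.* Prop 4-3 and Markov's inequality bound the probability in (a) by $O(\zeta T\vartheta^2)$.

For (b), define the *unrest* of a vertex $x$ to be
$$\Pr[x\text{ is a bridge at }p\text{ or }p']+20\zeta\sum_{\text{types}}\Pr[\text{the term of }x\text{ of that type is not calm}].$$
This bounds the probability that $x$ is restless, and its average over the vertices is $O(h^{-2}+\zeta T\vartheta^2)$. Estimate each unrest to within $\kappa_0/4$, using polylog samples. Let $D$ contain the vertices whose estimate is at least $\kappa_0/2$. Markov's inequality bounds $|D|$.

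For $x,y\notin D$, a random pool has $\sigma_P^{H_i}(x,y)\le\mu_i(x,y)$ and neither vertex restless, with probability at least $1-\kappa_i-2\kappa_0\ge1-\kappa_{i+1}>0$. Apply Prop 4-4 to those pools. □

# Chapter 5. Introducing *DenseAssign*

## 5.1 The high-level structure

For $\lambda>0$, define
$$F_\lambda(p):=\frac\lambda N\Big(\sum_xp(x)-\sum_yp(y)\Big)+\hat\Phi(p),\qquad \mathrm{gap}_\lambda(p):=\max_QF_\lambda-F_\lambda(p).$$
Let $\eta:=c_0/(qL)$ for a small constant $c_0$, and let $R:=\lceil8/\eta\rceil\le L^2$. Figure 5.1 shows the algorithm. Each pass of its while loop is a *stage*, and there are $O(L/\theta)$ stages.

```
DenseAssign
    perturb the costs and draw the terms;
    p := −Γ at every row, +Γ at every column;   λ := θ²/(4Γ);
    while λ < N²/S do
        λ := (1+θ)λ;
        repeat R times: p := Improve(p, λ);
    od;
    M := a min-cost perfect matching among the entries with c_p ≤ S;
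    accept if p is feasible and M exists and has net cost at most S;
```
*Figure 5.1: The high-level structure of DenseAssign*

**Prop 5-1.** *For $p\in Q$ and $|t|\le1/2$, we have $\mathrm{gap}_{(1+t)\lambda}(p)\le2\,\mathrm{gap}_\lambda(p)+2t^2$.*

*Proof.* Let $V(\lambda):=\max_QF_\lambda$, attained at $\hat p$. For $p'\in Q$, let $z$ be the derivative of a term at $\hat p$ in the direction $p'-\hat p$. Since $e^\varphi$ is concave, $\varphi(p')-\varphi(\hat p)\le\ln(1+z)$. By the optimality of $\hat p$, the linear part of $F_\lambda$ increases by at most minus the average of $z$. Hence
$$F_{(1+t)\lambda}(p')-F_{(1+t)\lambda}(\hat p)\le\max_z\big(\ln(1+z)-(1+t)z\big)=t-\ln(1+t)\le t^2.$$
Adding this to the same bound for $-t$ gives $V((1+t)\lambda)+V((1-t)\lambda)\le2V(\lambda)+2t^2$. Finally,
$$F_{(1+t)\lambda}(p)=2F_\lambda(p)-F_{(1-t)\lambda}(p)\ge2F_\lambda(p)-V((1-t)\lambda).\qquad\square$$

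## 5.2 A separable lower bound

A flow solver cannot maximize $\hat\Phi$ directly, so we bound it from below. Fix the current prices $p$. Put $\rho_e:=\ell_{p'}(e)/\ell_p(e)$, and let $\gamma_{\pi e}:=\sqrt{\ell_p(e)}/W_\pi(p)$ be the share of $e$ in the route $\pi$. Define
$$f(y):=\frac{1-(1+H^*y)^{-q}}{qH^*},\qquad \Psi(p'):=\operatorname*{avg}_{\text{terms}}\ \mathbb E_\omega\sum_{e\in\pi}f\big(\gamma_{\pi e}(\sqrt{\rho_e}-1)\big),$$
where trivial terms contribute zero. The function $f$ is increasing and concave, with $f(0)=0$. So $\Psi$ is a sum of concave functions of single lengths, and $\Psi(p)=0$.

**Prop 5-2.**

*(a) If $\rho_e\ge1-2\eta$ for all entries on routes, then $\hat\Phi(p')-\hat\Phi(p)\ge\Psi(p')$.*

*(b) For every $\hat p\in Q$, we have $\Psi(p+\eta(\hat p-p))\ge\eta(\hat\Phi(\hat p)-\hat\Phi(p))$.*

*Proof.* For (a), put $y_e:=\gamma_{\pi e}(\sqrt{\rho_e}-1)$, so that $W_\pi(p')/W_\pi(p)=1+\sum y_e$. The equality in (4-1) and $-\ln z\ge1-z$ give
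$$\varphi(p')-\varphi(p)\ge\mathbb E_\omega\frac{1-(1+\sum y_e)^{-q}}q .$$
Pad the list of $y_e$ with zeros to $H^*$ values. By concavity, the fraction is at least $\sum f(y_e)$.

For (b), write $\ell_{\hat p}(e)=(1+t_e)\ell_p(e)$ and $\hat y_e:=\gamma_{\pi e}(\sqrt{1+t_e}-1)$. Let $L_1=O(L)$ bound the logarithm of every ratio $W_\pi(\hat p)/W_\pi(p)$. The negative $\hat y_e$ on a route sum to at least $-1$. So (4-1) gives
$$\varphi(\hat p)-\varphi(p)\le\mathbb E_\omega\sum_e\min(\hat y_e,L_1+1).$$
Dropping subscripts, it remains to show that $y:=\gamma(\sqrt{1+\eta t}-1)$ satisfies $f(y)\ge\eta\min(\hat y,L_1+1)$. We use $f(y)\ge y-O(q)y^2$, which holds for $|y|\le1/(4qH^*)$.

If $|t|\le1$, then $f(y)\ge\gamma(\eta t/2-O(q)\eta^2t^2)$, while $\eta\hat y\le\gamma\eta(t/2-t^2/12)$. Since $q\eta$ is small, the claim follows.

If $t>1$, consider
$$\frac y{\eta\hat y}=\frac{\sqrt{1+t}+1}{\sqrt{1+\eta t}+1}.$$
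This ratio increases with $t$ and exceeds $1.1$ at $t=1$. Thus $y\ge y_0:=1.1\eta\min(\hat y,L_1+1)$. Since $y_0=O(c_0/q)$, we have $f(y)\ge f(y_0)\ge y_0/1.1$. □

## 5.3 The procedure *Improve*

*Improve* draws $20L$ fresh pools. An entry $e$ is *critical* when $\ell_p(e)<\sigma_P^{H_I}(e)/\beta_J$ for every one of those pools. We explain in Chapter 8 how to find the critical entries.

*Improve* maximizes the linear part of $F_\lambda(p')$ plus $\Psi(p')$, over $p'=p+\Delta$, subject to three kinds of constraints.

**C1** All prices lie in $[-\Gamma,\Gamma]$, and all critical entries have nonnegative net cost.

**C2** We have $\rho_e\ge1-\eta$ for each entry on a route of a sampled term, and for each entry joining a vertex to its home in one of the fresh pools.

**C3** Any two landmarks $a,a'$ of a fresh pool $P$ satisfy $|\Delta(a)-\Delta(a')|\le\varepsilon\sigma_P^{H_I}(a,a')$.

These are difference constraints, once we add a root node of price zero. Round their bounds on $\Delta$ up to integers.

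Each summand $f(\cdot)$ of $\Psi$ has derivative $O(1)$ with respect to $\ln\rho_e$. Interpolate it linearly between integer lengths in ratio about $1+\theta^4$, and round the slopes and the linear coefficients to $O(L)$ bits. The result is the dual of a min-cost flow problem, with one arc for each constraint and each linear piece. Apart from the critical entries, there are $N$ polylog arcs.

The solver returns integer prices whose objective is within $\theta^3$ of the maximum of the unrounded problem. Here we use that lengths are at least $S$ and that $\lambda\le2N^2/S$, so that changing prices by 1 is negligible.

**Prop 5-3.** *If $p\in Q$, then* Improve *returns $p'\in Q$ with $\mathrm{gap}_\lambda(p')\le\mathrm{gap}_\lambda(p)+\theta^3$. If also $\mathrm{gap}_\lambda(p)\le7\theta^2$, then, with probability at least $1/2$,*
$$\mathrm{gap}_\lambda(p')\le(1-\eta)\,\mathrm{gap}_\lambda(p)+\theta^3.$$

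*Proof.* A noncritical entry $(x,y)$ has span $\sigma\le\beta_J\ell_p(x,y)$ in some fresh pool. Follow the chain $x,w(x),w(y),y$. By **C2** and **C3**,
$$\Delta(x)-\Delta(y)\le(2\eta+\varepsilon)\sigma+3\le\ell_p(x,y)/2.$$
Since $\ell_p(x,y)\ge LS/\beta_J\ge2S$, the entry remains feasible. The critical entries are covered by **C1**, so $p'\in Q$. The choice $\Delta=0$ is allowed, so Prop 5-2(a) gives the first bound.

Let $\hat p$ maximize $F_\lambda$ on $Q$. By (4-2), the drift of $p$ and $\hat p$ is at most $\frac12\mathrm{gap}_\lambda(p)+2\theta^2=O(\theta^2)$. Both points are determined before the fresh pools are drawn. By Corollary 4-5(a), some fresh landmark is restless with probability at most $40Lh\zeta^2\theta^2=o(1)$.

If none is, then Prop 4-4 shows that $\Delta=\eta(\hat p-p)$ satisfies **C3**. It satisfies **C1** and **C2** by convexity. Prop 5-2 now gives the second bound. □

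**Prop 5-4.** *W.h.p.,* DenseAssign *accepts. Moreover, any two of its price vectors that are at most $\lceil\theta_j/\theta\rceil+1$ stages apart, where $j<J$, have drift $O(\theta_j^2)$.*

*Proof.* The initial prices maximize every length, so the initial gap is at most $\theta^2$.

Suppose that a stage begins with gap at most $2\theta^2$. Raising $\lambda$ brings the gap to at most $6\theta^2$, by Prop 5-1, and it stays below $7\theta^2$ during the stage. With probability $1-e^{-\Omega(R)}=1-N^{-\omega(1)}$, at least $R/4$ calls achieve the second bound of Prop 5-3. The stage then ends with gap at most $\frac14\cdot6\theta^2+R\theta^3\le2\theta^2$.

By Prop 5-1, two price vectors as in the statement both have gap $O(\theta_j^2)$ for the same $\lambda$. With (4-2), that bounds their drift.

At the end, $|\hat\Phi|=O(L)$ implies that the dual objective is within $O(LN/\lambda)<S$ of its optimum. So an optimal matching has net cost below $S$, and the algorithm finds one. □

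# Chapter 6. Searching a row quickly

Partition the columns into *strips* of at most $L^2$ columns each. A *row packet* consists of at most $g$ entries from one row and one strip. Suppose that the matrix has been divided into $O(N^2/g)$ row packets. Column packets are defined and treated symmetrically.

**Prop 6-1.** *After $O(N^2)$ preprocessing, we can prepare any vector $V$ of $O(L)$-bit numbers in time $N^{1+o(1)}$. A query to a packet in row $x$ then takes $O(1)$ time. It either returns a column of the packet that minimizes $c(x,y)-V(y)$, or declines to answer. If $V$ is independent of the preprocessing, the expected number of packets that decline is $O(N^2/h^2)$.*

We prove this by giving each packet a code of $o(L)$ bits, short enough to index a table.

## 6.1 Finding the links

Draw $h^3$ random *pivot* rows. Consider a packet with columns $y_i$ and costs $a_i$, shifted to be nonnegative. A *link* is a triple $(i,j,\pi)$, where $\pi=c(x',y_i)-c(x',y_j)$ for some pivot $x'$. Its *residual* is $a_i-a_j-\pi$. Let $\varrho_{ij}$ be the least magnitude of the residual of a link from $i$ to $j$.

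Let $U=\zeta^{O(1)}$ be a power of $\zeta$ such that $2^U$ exceeds all costs and residuals. We build nested partitions $\mathcal P_t$ of the packet for the *scales* $0\le t\le U$, and we store some links, each with a scale. Two invariants hold for the scales treated so far.

**I1** If $t\ge1$ and $\varrho_{ij}\le2^t$, then $i$ and $j$ lie in one part of $\mathcal P_t$.

**I2** Each part of $\mathcal P_t$ is connected by stored links of scale at most $t$. A stored link of scale $t$ has residual at most $G2^t$ in magnitude.

Initially, $\mathcal P_0$ consists of singletons, $\mathcal P_U$ is one part joined by arbitrary links of scale $U$, and $G=1$. Each *round* divides every interval $[t_0,t_1]$ between treated scales into $\zeta$ equal pieces, and multiplies $G$ by $11g$. So there are $O(1)$ rounds.

In an interval $[t_0,t_1]$, call a part of $\mathcal P_{t_0}$ *active* if it is not also a part of $\mathcal P_{t_1}$. Summed over all intervals, at most $2g$ parts are active. Choose a representative in each. By **I2**, a member $i$ with representative $i^*$ has $a_i=a_{i^*}+o_i\pm gG2^{t_0}$, where $o_i$ is a known signed sum of pivot differences.

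Treat the new scales $t$ in increasing order. Test each link $(i,j,\pi)$ that joins two active parts within one part of $\mathcal P_{t_1}$, using
$$Z:=\lfloor a_{i^*}/2^t\rfloor-\lfloor a_{j^*}/2^t\rfloor+\lfloor(o_i-o_j-\pi)/2^t\rfloor.$$
This differs from the residual divided by $2^t$ by at most $2gG+3$. The link *passes* if $|Z|\le6gG$. So every link with residual at most $2^t$ passes, and every link that passes has residual at most $11gG2^t$.

Form $\mathcal P_t$ from the preceding partition by merging along links that pass, storing one link for each merge. This preserves both invariants and stores fewer than $g$ links per round.

## 6.2 Doing so in time $O(g)$

We perform the tests modulo a random prime $\Pi$ of polylog size: a link passes if $Z$ is congruent to an integer of magnitude at most $6gG$.

The exact procedure makes polylog comparisons between integers, and each nonzero difference has $O(L)$ prime factors. So, if $\Pi$ is drawn from a large enough polylog range, the two procedures agree on a given packet except with probability $1/h^2$.

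In each interval, all that we now need from a representative is its *sketch*: the residues of $\lfloor a_{i^*}/2^t\rfloor$ modulo $\Pi$ at the new scales. A sketch has $O(\zeta\log L)$ bits. It is additive over the binary digits of $a_{i^*}$. So we can compute it in $O(1)$ time, by looking up chunks of $L/2$ bits in tables and adding the results with another table.

The *transcript* of a packet consists of the positions of its columns in the strip and all sketches taken so far. It has $O(g\zeta\log L)=o(L)$ bits. For a given strip, it determines the stored links and the $O(g)$ sketches needed next. We tabulate this dependence for all strips in time $N^{1+o(1)}$. Each packet then takes time $O(g)$.

## 6.3 Answering queries

Compute the true residual of each stored link. If one violates **I2**, the packet always declines. Otherwise, round the residual of each link of scale $t$ to a multiple of $2^{t-\lceil\log_2 8g\rceil}$. This takes $O(\log L)$ bits per link, and it is exact when that unit is at most 1. The *code* of the packet is its transcript together with these rounded residuals.

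Suppose that $i$ and $j$ first share a part at scale $t$. A path of links then estimates $a_i-a_j$ with a guaranteed error bound $\epsilon_{ij}$, which is 0 if $t=1$ and $2^t/8$ otherwise. If the modular tests were all correct, **I1** gives $\epsilon_{ij}\le\varrho_{ij}/4$.

To prepare $V$, go through every strip and every possible code. Record an index $i$, if there is one, for which the estimates and their error bounds prove that $a_i-V(y_i)\le a_j-V(y_j)$ for all $j$. A query looks up this index, and declines if there is none. Every answer is therefore correct.

Suppose that a packet with correct tests declines. Then its true minimizer $i$ has some $j$ with $\epsilon_{ij}>0$ and
$$\big|(a_i-a_j)-(V(y_i)-V(y_j))\big|\le2\epsilon_{ij}\le\varrho_{ij}/2.$$
So no pivot difference lies in the closed interval between these two numbers. For a fixed pair of columns, exchangeability shows that this happens to an expected fraction at most $2/(h^3+1)$ of the rows. At most $NL^2$ ordered pairs share a strip, which gives $O(N^2L^2/h^3)$ such packets. Adding the packets with an incorrect test completes the proof of Prop 6-1. □

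# Chapter 7. Scanning the matrix

At prices $p$, a *scan* of a vertex set $D$ must output every entry at a vertex of $D$ that has $\ell<\mu_4/3$. It may output other entries too. A *full scan* does this for the whole matrix. In this chapter, $p$ is independent of all random choices made in preprocessing and scanning.

## 7.1 Scanning a few vertices

**Prop 7-1.** *We can scan $D$, correctly w.h.p., in expected time $O(|D|N/g+LN^2/h)$, with expected output size $O(N^2/h)$.*

*Proof.* Form the estimates of Prop 3-2(c), and draw $h$ random *beacons* on each side. For each vertex $x$, let the beacon $z(x)$ minimize $\tilde\mu_0(x,\cdot)$, and let $d(x)$ be the minimum. We search for the entries with
$$\ell(x,y)<\tfrac12d(x)+\tfrac12\max\{\tilde\mu_2(z(x),z(y)),\,d(y)\}.\tag{7-2}$$
By Prop 3-2(a), the right side is at least $\mu_4(x,y)/2$. So these entries include all that we must output.

Suppose that $(x,y)$ is not thin and that $d(x),d(y)\le\tilde\mu_0(x,y)$. Then Prop 3-2(a) gives $\mu_2(z(x),z(y))\le\ell(x,y)$, so (7-2) fails. By Prop 3-2(b) and exchangeability with the beacons, only $O(N^2/h)$ entries satisfy (7-2), in expectation.

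For a given beacon $z(x)$, inequality (7-2) compares $c(x,y)-V(y)$ with a threshold that depends only on $x$. We prepare the $2h$ vectors $V$ using Prop 6-1. To *search* a packet, we query it and test the entry returned. We read the whole packet if that entry satisfies (7-2) or if the packet declines. Over the entire matrix, such reading takes expected time $O(gN^2/h)$.

The packets defined below number $O(N/g)$ in each row, and we search those of the rows in $D$. For columns, we use column packets and exchange the roles of $x$ and $y$ in (7-2). □

For full scans we need a further saving, which requires more preprocessing.

## 7.2 Classes and floors

Draw a list $X^\circ=(x_1,x_2,\dots)$ of $K^8$ random rows and a list $Y^\circ$ of $K^4$ random columns.

For each pair $x_i,x_j$, sort the columns by $c(x_i,y)-c(x_j,y)$, and cut the sorted list into $K^{40}$ nearly equal *runs*. Two columns belong to the same *class* if they share a run for every pair. Define classes of rows in the same way from $Y^\circ$. There are $\exp(O(K^{16}\log K))=N^{o(1)}$ classes. Note that a threshold test on one of these differences is constant on all but at most one of its runs.

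Now fix a row $x$. For each $i$, form a *grid* consisting of $K^{10}$ equally spaced quantiles of $c(x,y)-c(x_i,y)$, together with $+\infty$. A *candidate* is a function $y\mapsto c(x_i,y)+t$ with $t$ in that grid, or the constant $-\infty$.

A column class is *clean* for $x$ if any two candidates compare in the same way at all of its columns. There are $O(K^{36})$ comparisons, so only $O(N/K^4)$ columns lie in classes that are not clean.

A *profile* assigns a candidate to each column class. It is specified by a set of indices $i$, a grid value $t_i$ for each, and one run for each pair of those indices. Classes that lie in a specified run get $-\infty$. For any other class, each specified run decides a contest between its two indices, according to which side of the run the class lies on. If some $i$ wins all of its contests, the class gets $c(x_i,\cdot)+t_i$. Otherwise it gets $-\infty$.

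There are $\exp(O(K^{16}\log K))$ profiles. A profile is *admissible* if it exceeds $c(x,y)$ at no more than $3N/K^2$ columns. We compute the grids and decide admissibility from a sample of $\lceil\sqrt N\rceil$ columns. W.h.p., all of the resulting proportions are accurate to within $N^{-1/5}$, which the constants below absorb.

**Prop 7-3.** *In time $N^{1/2+o(1)}$ per row, we can choose a candidate, the* floor*, for each clean class, so that:*

*(a) only $O(N/K)$ entries of the row lie below their floors;*

*(b) each admissible profile exceeds the floor at only $O(N/K)$ columns of clean classes.*

*Proof.* Consider a zero-sum game in which we choose $K$ admissible profiles and an opponent chooses one. The opponent gains the fraction of columns that lie in clean classes where his profile strictly exceeds all of ours.

If we sample our profiles from the opponent's mixed strategy, exchangeability limits his gain to $1/(K+1)$. By the minimax theorem, one mixed strategy of ours does that well against every profile. The game has size $\exp(O(K^{17}\log K))=N^{o(1)}$, so we can find this strategy by linear programming.

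On each clean class, let the floor be the largest candidate that the maximum of our $K$ profiles reaches with probability at least $1/2$.

An entry below its floor is exceeded by one of our profiles with probability at least $1/2$. So there are at most $2K\cdot O(N/K^2)$ such entries, which is (a). A profile that exceeds the floor on a class beats all of ours there with probability above $1/2$, which gives (b). □

Entries below their floors are *low*, and one pass over the matrix identifies them. Cut each class into strips of $L^2$ vertices, with one shorter strip if needed. In each row and strip, pack the low entries and the other entries separately. There are $O(N^2/(gK))$ packets of low entries. Column packets are formed within the strips of rows, without regard to floors. All of this preprocessing takes time $O(N^2)$.

## 7.3 Skipping most packets

**Prop 7-4.** *We can do a full scan, correctly w.h.p., in expected time $O(N^2/(gK))$, with expected output size $O(N^2/h)$.*

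*Proof.* Prepare to search packets as in Prop 7-1. Call an entry *trusted* if $\tilde\mu_0\le\ell$. A trusted entry has $\mu_1\le\ell$, and an untrusted entry is thin.

The *hub* of a row $x$ is the column of $Y^\circ$ joined to it by the shortest entry, with ties broken by index. Let $r_x$ be the length of that entry. The *peers* of $x$ are the first $K^3$ rows of $X^\circ$ that have the same hub. Put $u_x:=p(x)+r_x/3$, and define
$$B_x(y):=\min_{\text{peers }x'}\big(c(x',y)+u_x-u_{x'}\big).$$
Consider three conditions on an entry $(x,y)$.

1. The row $x$ has $K^3$ peers, its entry to its hub is trusted, and all rows of its class have the same hub.
2. For every peer $x'$, the entries from $x'$ to the hub and to $y$ are trusted, and $\ell(x',y)\ge r_{x'}$.
3. We have $c(x,y)\ge B_x(y)$.

Suppose that all three hold, and let $x'$ attain the minimum in $B_x(y)$. Then
$$\ell(x,y)\ \ge\ \frac{r_x}3+\ell(x',y)-\frac{r_{x'}}3\ \ge\ \frac13\max\{r_x,\,r_{x'},\,\ell(x',y)\}\ \ge\ \frac13\mu_2(x,y).$$
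The last step applies Prop 3-2(a) to the chain from $x$ through its hub and $x'$ to $y$. So such an entry need not be output.

It therefore suffices to search the following packets:

- all packets of low entries;
- all packets of rows that violate condition 1;
- for each row class with a common hub and enough peers, its column packets in the columns that violate condition 2;
- for each row $x$ that satisfies condition 1, its packets in each column class, unless that class is clean and $B_x$ is at most the floor throughout it.

Up to an additive constant, $B_x$ depends only on the hub. So the rows, columns and classes to be searched can be determined in time $N^{1+o(1)}$. We show that each of the last three items covers an expected $O(1/K)$ fraction of the matrix.

*Condition 1.* Among a random row $x$ and the $K^8$ rows of $X^\circ$, at most $K^7$ have a hub that is shared by at most $K^3$ of them. So $x$ lacks peers with probability $O(1/K)$. Its entry to its hub is untrusted with probability $O(K^4/h)$. The hub is determined by at most $K^8$ threshold tests, so it varies within the class of $x$ with probability $O(K^{-32})$.

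*Condition 2.* Given $Y^\circ$ and the hub, and given that there are enough peers, the row $x$ and its peers are independent and identically distributed. So each peer has $\ell(x',y)<r_{x'}$ with probability at most $1/(K^4+1)$, by exchangeability of $y$ with $Y^\circ$. Each has an untrusted entry with probability $O(K^4/h)$. Summing over the $K^3$ peers gives $O(1/K)$.

*Condition 3.* By exchangeability of $x$ with its peers, we have $c(x,y)<B_x(y)$ with probability at most $1/(K^3+1)$. So all but an expected $O(1/K)$ fraction of the rows have at most $N/K^2$ such columns.

For such a row, form a profile from its peers. For each pair of peers, specify the run in which their comparison in $B_x$ changes, or a run adjacent to the change. Round each offset $u_x-u_{x'}$ up to its grid. Outside the specified runs, which hold $O(N/K^{34})$ columns, this profile is at least $B_x$. It exceeds $c(x,\cdot)$ at no more than $N/K^2+O(K^3N/K^{10})$ columns, so it is admissible. By Prop 7-3(b), the classes searched in this row hold $O(N/K)$ columns.

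Hence we search $O(N^2/(gK))$ packets in expectation. That dominates the other costs in Prop 7-1. □

# Chapter 8. Analyzing the performance

## 8.1 Maintaining the watch lists

To find the critical entries, we keep a *watch list* of entries at each level $j=0,\dots,J$. For $j<J$, list $j$ is rebuilt once every $\lceil\theta_j/\theta\rceil$ stages, beginning with the first. List $J$ is rebuilt before every call to *Improve*. Lists that are due at the same time are rebuilt in increasing order of level.

List 0 is the output of a full scan. To rebuild list $j\ge1$, apply Corollary 4-5(b) to the prices at which list $j-1$ was last built and the current prices. Scan the resulting set $D$. List $j$ is the output of that scan together with list $j-1$.

Each list thus has expected size $O(N^2/h)$. The lists satisfy one more invariant.

**I3** At the prices for which list $j$ was built, every entry outside that list has $\ell\ge\mu_{4+j}/\beta_j$.

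**Prop 8-1.** *W.h.p., **I3** always holds, and list $J$ always contains all critical entries.*

*Proof.* Entries covered by the new scan satisfy **I3** directly. Any other unlisted entry has both ends outside $D$, and it had $\ell\ge\mu_{3+j}/\beta_{j-1}$ at the earlier prices. By Corollary 4-5(b), its present length is at least
$$\Big(\frac1{\beta_{j-1}}-\varepsilon\Big)\mu_{3+j}\ \ge\ \frac{\mu_{3+j}}{2\beta_{j-1}}\ \ge\ \frac{\mu'_{4+j}}{\beta_j}.$$

In a call to *Improve*, each fresh pool has $\sigma_P^{H_I}(e)\le\mu_I(e)$ with probability at least $9/10$. So, w.h.p., every entry has such a pool among the $20L$ that are drawn. Since $I=J+4$, no entry outside list $J$ is then critical. □

*Improve* tests each entry of list $J$ in time $O(L)$, and hands the critical entries to the solver in sorted order.

## 8.2 Checking independence

Chapters 6 and 7 require prices that are independent of their random choices. Consider an ideal run of *DenseAssign* in which the critical entries are found by brute force. Its prices depend only on the perturbation, the sampled terms, the pools drawn by *Improve*, and the coins of the solver. So the bounds of Chapters 6 and 7 apply to those prices.

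By Prop 8-1, the real run gives the solver the same inputs as the ideal run, and hence coincides with it, except with probability $o(1)$. Here we take a union bound over polylog events.

## 8.3 Adding up the time

**Prop 8-2.** *The core problem can be solved by a Las Vegas algorithm in space $O(N^2)$ and expected time $O(N^2)$.*

*Proof.* The perturbation, the preprocessing and the final feasibility check take time $O(N^2)$. The final matching is computed on $O(N)$ entries, by Prop 2-3. When Prop 5-4 holds, everything else takes expected time $o(N^2)$, as we now verify.

There are $O(L/\theta_0)$ full scans. By Prop 7-4, they take time
$$O\Big(L\zeta^{10}\cdot\frac{N^2}{gK}\Big)=O(N^2\zeta^{12}/K)=o(N^2).$$

For $1\le j<J$, list $j$ is rebuilt $O(L/\theta_j)$ times. Each time, Prop 5-4 and Corollary 4-5(b) give $|D|\le\zeta^2\theta_{j-1}^2N$. The terms $|D|N/g$ in Prop 7-1 therefore sum to
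$$O\big(N^2\zeta^4\theta_{j-1}^2/\theta_j\big)=O\big(N^2\zeta^4\theta_{j-1}^{3/4}\big)=O(N^2\zeta^{-7/2}).$$

List $J$ is rebuilt $O(L^3/\theta)$ times, with $|D|\le\zeta^2\theta^2N$. Its terms $|D|N/g$ also sum to $o(N^2)$.

The remaining work consists of the other parts of the scans, copying and filtering the lists, and building and solving the flow problems. Per call to *Improve*, it takes expected time $O(L^bN^2/h)+N^{1+o(1)}$. Over $O(L^3/\theta)$ calls, that is $O(L^{b+3}\theta^{1/2}N^2)=o(N^2)$.

We stop a run that exceeds a suitable constant times $N^2$ steps. By Markov's inequality, a run accepts within that limit with probability at least $1/2$. The final check verifies the answer without relying on any random event. We repeat until a run accepts. □

Section 2.2 now solves any square matrix in expected time $O(N^2\log(NC)/\log N)$. Prop 2-2 then yields Theorem 1-1. □

# Chapter 9. Closing remarks

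For polynomially bounded integer costs, Theorem 1-1 determines the randomized complexity of the dense assignment problem up to a constant factor, since an algorithm must read a constant fraction of the matrix in the worst case. The constants here are far too large for practice.

Unlike the algorithm of Ramshaw and Tarjan, ours is randomized, and it depends on table lookup. It would be interesting to remove either feature. It also remains open whether the term $s^2$ can be lowered to $s^{2-\epsilon}$ while the dependence on $m$ stays linear.
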